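# KY FAN MINIMAX INEQUALITIES FOR SEMICONTINUOUS SET-VALUED MAPPINGS WITH CONE-CONVEX VALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a continuous compact-valued mapping that is cone-quasiconcave in its second variable, on a compact convex subset of a locally convex space, Zhang and Li proved that some weakly maximal value is dominated by a diagonal value. Using the Vietoris–Begle theorem and a fixed point theorem for acyclic mappings, we show that lower semicontinuity can be dropped on any open set where the values are cone-convex, provided that limits of weakly maximal values are admitted. The result contains their theorem. In finite-dimensional domains, and again for cone-convex values, we also treat mappings with relatively compact range that are lower semicontinuous in the first variable and have a closed hypograph in the second. Planar examples show that the condition on the values cannot be omitted from either result.

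**Key Words and Phrases:** Ky Fan minimax inequality, set-valued mapping, semicontinuity, acyclic set, vector optimization.

**2020 Mathematics Subject Classification:** 49J35, 90C47, 90C29, 47H10.

## 1. Introduction

Let $X_0$ be a compact convex set and let $f:X_0\times X_0\to\mathbb R$ be quasiconcave in its second variable. The inequality
$$\inf_{x}\sup_{y}f(x,y)\le\sup_x f(x,x)$$
is a basic existence tool for equilibria and variational inequalities, and it needs only one half of continuity. Fan [2] proved it when $f$ is lower semicontinuous in $x$. In locally convex spaces it also holds for jointly upper semicontinuous $f$, as one sees by applying the Kakutani–Fan–Glicksberg theorem to upper level sets.

Vector-valued versions were studied by Li and Wang [7] and Luo [13], among others. For a set-valued mapping $F$ into a space ordered by a cone $S$, put
$$D=\bigcup_{x\in X_0}F(x,x),\qquad W=\bigcup_{x\in X_0}\mathrm{Max_w}F(x,X_0).$$
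Extending [20], Zhang and Li [21, Theorem 4.11] proved that
$$\exists\, z_1\in\mathrm{Max}\,D,\quad\exists\, z_2\in\mathrm{Min}\,W\quad\text{with}\quad z_1\in z_2+S. \tag{1}$$
They assume that the underlying space is locally convex, that $F$ is continuous with nonempty compact values, and that each $F(x,\cdot)$ is $S$-quasiconcave. Their proof finds $x$ with
$$F(x,x)\cap\mathrm{Max_w}F(x,X_0)\ne\emptyset. \tag{2}$$

Several papers relax continuity or related assumptions. Georgiev and Tanaka [4] obtained Fan-type inequalities for semicontinuous mappings, in which the values are tested against a cone. Lin and Pang [9] and Lin [8] considered mappings linked by hierarchical conditions, and C.-L. Zhang [19] worked on dense subsets. Patriche [16] reached (2) on a simplex without continuity, by imposing convexity-type conditions in both variables. We know of no earlier version of (1) for general cones based on one-sided semicontinuity and quasiconcavity in the second variable. In that setting (2) may have no solution, and scalarized inequalities do not imply (1); see Examples 4.5 and 4.6.

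Our main result, Theorem 4.1, proves (1) with $\overline W$ in place of $W$ when $F$ has a closed hypograph and relatively compact range, and each $F(x,\cdot)$ is $S$-quasiconcave with nonempty range. Near each $x$ we require *either* lower semicontinuity *or* convexity of the sets $F(x,y)-S$. This contains [21, Theorem 4.11], where $W$ is closed. It also covers upper semicontinuous mappings with compact convex values, and bounded vector functions with upper semicontinuous components. The idea is to replace (2) by a topological fact: a truncated hypograph remains acyclic when we remove an open downward set that misses the weakly maximal values.

Section 2 collects definitions and tools, and Section 3 proves the acyclicity result. Section 4 contains the main theorem, a version with maximal values for $S$-concave mappings, a lower semicontinuous version for finite-dimensional $X_0$, and the examples.

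## 2. Preliminaries

In what follows, $X_0$ is a nonempty compact convex subset of a real locally convex Hausdorff space $X$. The space $V\neq\{0\}$ is a real Hausdorff topological vector space, $S\subset V$ is a pointed closed convex cone, and $e\in\mathrm{int}S$ is fixed. We write $z\le w$ for $w-z\in S$. A set $O\subset V$ is *downward* if $O-S\subset O$. Set-valued mappings may have empty values.

**Definition 2.1.** For $A\subset V$, let
$$\mathrm{Max}A=\{z\in A: A\cap(z+S)=\{z\}\},\qquad \mathrm{Max_w}A=\{z\in A: A\cap(z+\mathrm{int}S)=\emptyset\}.$$
Replacing $S$ by $-S$ gives $\mathrm{Min}A$ and $\mathrm{Min_w}A$.

**Definition 2.2.** Let $Y$ be a topological space, $G:Y\to2^V$, and $\mathrm{hyp}\,G=\{(y,z):z\in G(y)-S\}$.

(i) $G$ is *$S$-closed* if $\mathrm{hyp}\,G$ is closed in $Y\times V$.

(ii) $G$ is *$S$-l.s.c.* at $y_0$ if, for all $w\in G(y_0)$ and $\varepsilon>0$, we have $w-\varepsilon e\in G(y)-S$ for all $y$ near $y_0$.

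(iii) $G$ has *$S$-convex values* if every set $G(y)-S$ is convex.

(iv) For $Y=X_0$, $G$ is *$S$-quasiconcave* [12] if every set $\mathrm{Lev}_G(z)=\{y:z\in G(y)-S\}$ is convex. It is *$S$-concave* if $\mathrm{hyp}\,G$ is convex.

An upper semicontinuous (u.s.c.) compact-valued mapping on a compact space is $S$-closed and has compact range. A lower semicontinuous (l.s.c.) mapping is $S$-l.s.c.

**Lemma 2.3.** [3] If $A\subset V$ is nonempty and compact, then $A\subset\mathrm{Min}A+S$ and $A\subset\mathrm{Max}A-S$.

**Lemma 2.4.** Let $Y$ be compact, and let $G:Y\to2^V$ be $S$-closed with relatively compact range $B=G(Y)$. Then $B-S$ is closed and $\overline B\subset\mathrm{Max}B-S$.

*Proof.* The set $B-S$ is the projection of $\mathrm{hyp}\,G$ along the compact space $Y$, so it is closed. Hence each $z\in\mathrm{Max}\overline B$ lies below some $w\in B$, and then $z=w\in\mathrm{Max}B$. Now apply Lemma 2.3. □

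**Lemma 2.5.** There are a Banach space $\tilde V$, containing $V$ continuously, and a pointed closed convex cone $\tilde S\subset\tilde V$ with the following properties.

(i) $\tilde S\cap V=S$, $\mathrm{int}\tilde S\cap V=\mathrm{int}S$, and $\|z\|e\pm z\in\tilde S$ for all $z\in\tilde V$.

(ii) An $S$-closed mapping with relatively compact range is $\tilde S$-closed. Each further property in Definition 2.2 that it has for $S$ also holds for $\tilde S$.

*Proof.* (i) The formula $\|z\|=\inf\{t>0:-te\le z\le te\}$ defines a continuous norm on $V$. Let $\tilde V$ be the completion and $\tilde S$ the closure of $S$ in $\tilde V$. The inclusions $\|z\|e\pm z\in\tilde S$ follow by density.

If $z\in\tilde S\cap V$, then $z+te\in S$ for all $t>0$, so $z\in S$. If $z_n,z_n'\in S$ converge to $z$ and $-z$, then $\|z_n\|\le\|z_n+z_n'\|\to0$, so $\tilde S$ is pointed. In either space, the interior of the cone consists of the points lying above $te$ for some $t>0$.

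(ii) Let $(y_\alpha,z_\alpha)\to(y,z)$ in $Y\times\tilde V$, with $z_\alpha\le w_\alpha\in G(y_\alpha)$. A subnet of $(w_\alpha)$ converges in $V$ to some $w\in G(y)-S$, and $z\le w$. Thus the new hypograph is closed, and it is the closure of the old one. Likewise, $G(y)-\tilde S$ is the closure of $G(y)-S$.

Every $z\in\tilde V$ is a limit of points $z_n\in V$ with $z_n\le z$, and the new level set at $z$ equals $\bigcap_n\mathrm{Lev}_G(z_n)$. All the convexity properties are therefore preserved. Definition 2.2(ii) is unchanged. □

Compact subsets of $V$ keep their topology in $\tilde V$. So passing to $\tilde V$ preserves the hypotheses of the theorems in Section 4 and does not alter their conclusions. **In the rest of this section, in Section 3, and in the proofs in Section 4, we assume that $V$ is a Banach space and $-\|z\|e\le z\le\|z\|e$.** In particular, every relatively compact set lies in a compact convex set.

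We use the scalarization function $h(z)=\max\{t\in\mathbb R:te\le z\}$; see [5]. It is finite, concave, nondecreasing and $1$-Lipschitz. Moreover, $h(z+te)=h(z)+t$, and $h(z)>0$ exactly when $z\in\mathrm{int}S$.

**Lemma 2.6.** In Lemma 2.4 let $B\neq\emptyset$. Then $\tau(a)=\max_{w\in B}h(w-a)$ exists and is continuous in $a\in V$. For $b=a+\tau(a)e$ we have
$$\emptyset\ne B\cap(b+S)\subset\mathrm{Max_w}B.$$

*Proof.* By Lemma 2.4, the maximum of $h(\cdot-a)$ over $\overline B$ is attained in $B$, at a point of $b+S$. The function $\tau$ is $1$-Lipschitz. If $w\ge b$ and $w'\in w+\mathrm{int}S$, then $h(w'-a)>\tau(a)$, so $w'\notin B$. □

Cohomology always means reduced Čech cohomology with rational coefficients. A compact Hausdorff space is *acyclic* if it is nonempty and its cohomology vanishes. Nonempty compact convex sets are acyclic. We use homotopy invariance and the continuity property: every cohomology class on the intersection of a decreasing sequence of compact sets extends to one of them [17, Chapter 6].

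**Theorem 2.7.** (Vietoris–Begle; see [17, Section 6.9]) A continuous map between compact Hausdorff spaces, all of whose fibers are acyclic, induces an isomorphism in cohomology.

The next statement is a special case of the fixed point theorem for compact composites of acyclic mappings.

**Theorem 2.8.** [15] Let $Y$ be a compact Hausdorff space, let $T:X_0\to2^Y$ have a closed graph and acyclic values, and let $p:Y\to X_0$ be continuous. Then $x\in p(T(x))$ for some $x\in X_0$.

## 3. Acyclicity of truncated hypographs

The proofs in this section move the reference point of a scalarization. Parametrized scalarizations are classical in the study of contractibility and connectedness of efficient sets; see Luc [10, 11] and Warburton [18]. Here we apply them to the complement of a downward set.

**Lemma 3.1.** Let $Q\subset V$ be nonempty, compact and convex. Let $O$ be open and downward, with $O\cap\mathrm{Max}Q=\emptyset$. Then $Q\setminus O$ is acyclic.

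*Proof.* Since $S$ is closed and pointed, for each $u\ne0$ there is a linear functional of norm one that is nonnegative on $S$ and nonzero at $u$. The set $(Q-Q)\setminus\{0\}$ is Lindelöf, so a sequence $(\ell_k)$ of such functionals separates the points of $Q$. Hence
$$g(z)=-\sum_{k\ge1}2^{-k}\exp(-\ell_k(z))$$
is continuous and strictly concave on $Q$, and $g(z)<g(z')$ for distinct points $z\le z'$ of $Q$.

Put $A=Q\setminus O$, which is nonempty by Lemma 2.3. The compact sets $A_\delta=\{z\in Q:z+\delta e\notin O\}$ decrease to $A$ as $\delta\downarrow0$. By continuity of cohomology, it suffices to show that each inclusion $A\subset A_\delta$ is homotopic to a constant.

Choose $c>0$ with $c(\max_Qg-\min_Qg)\le\delta$. For $a\in Q$, let $m(a)$ be the unique maximizer of $cg(z)+h(z-a)$ over $z\in Q$. The map $m:Q\to Q$ has a closed graph, so it is continuous. Its values lie in $\mathrm{Max}Q\subset A$.

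Comparison with $z=a$ gives $h(m(a)-a)\ge-\delta$, that is, $m(a)+\delta e\ge a$. Thus, for $a\in A$, the segment from $a$ to $m(a)$ lies in $A_\delta$. The inclusion is therefore homotopic to $m|_A$. This map is homotopic to a constant, because it extends to the map $m:Q\to A$ and $Q$ is convex. □

**Theorem 3.2.** Let $G:X_0\to2^V$ be $S$-closed and $S$-quasiconcave, with $S$-convex values. Suppose that $B=G(X_0)$ is nonempty and lies in a compact convex set $C$. Let $O$ be open and downward, with $O\cap\mathrm{Max_w}B=\emptyset$. Put
$$A=\{(y,z)\in X_0\times(C\setminus O):z\in G(y)-S\},\qquad\Lambda(b)=\{(y,z)\in A:z\ge b\}.$$
Then the following sets are acyclic:

(i) $\Lambda(a+\tau(a)e)$ for every $a\in V$, with $\tau$ as in Lemma 2.6;

(ii) $A$;

(iii) $(C\setminus O)\cap(B-S)$.

*Proof.* We first show that $\Lambda(b)$ is acyclic whenever
$$\emptyset\ne B\cap(b+S)\subset V\setminus O. \tag{3}$$
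The set $Q_y=C\cap(b+S)\cap(G(y)-S)$ is compact and convex. It is nonempty exactly when $y\in\mathrm{Lev}_G(b)$. Every point of $Q_y$ lies below a point of $G(y)\cap(b+S)\subset Q_y$. Hence $\mathrm{Max}Q_y\subset B\cap(b+S)$, and $Q_y\setminus O$ is acyclic for $y\in\mathrm{Lev}_G(b)$ by Lemma 3.1.

These sets are the fibers of the projection of the compact set $\Lambda(b)$ onto the nonempty compact convex set $\mathrm{Lev}_G(b)$. Theorem 2.7 shows that $\Lambda(b)$ is acyclic. Together with Lemma 2.6, this proves (i). In particular, $A\ne\emptyset$.

(ii) For $u=(y,z)\in A$ we have $\tau(z)\ge0$. Define a continuous map $b:A\times[0,1]\to V$ by
$$b(u,s)=\begin{cases}z+2s\,\tau(z)e,&0\le s\le\frac12,\\ (2-2s)z+\tau\big((2-2s)z\big)e,&\frac12\le s\le1.\end{cases}$$
Every $b(u,s)$ satisfies (3). For $s\ge\frac12$ this follows from Lemma 2.6. For $s\le\frac12$ it follows from $z\le b(u,s)\le z+\tau(z)e$ and $(z+S)\cap O=\emptyset$.

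Consider the compact set
$$Z=\{(u,s,v)\in A\times[0,1]\times A:v\in\Lambda(b(u,s))\}$$
and the maps $\pi(u,s,v)=(u,s)$ and $r(u,s,v)=v$. The fibers of $\pi$ are acyclic, so $\pi^*$ is an isomorphism. Fix $v_0\in\Lambda(\tau(0)e)$, and define $\sigma_0,\sigma_1:A\to Z$ by
$$\sigma_0(u)=(u,0,u),\qquad\sigma_1(u)=(u,1,v_0).$$
Since $\pi\sigma_0$ and $\pi\sigma_1$ are homotopic, $\sigma_0^*=\sigma_1^*$. Thus the identity $r\sigma_0$ and the constant map $r\sigma_1$ induce the same map in cohomology. Hence $A$ is acyclic.

(iii) The projection $(y,z)\mapsto z$ maps $A$ onto this set, with nonempty compact convex fibers $\mathrm{Lev}_G(z)\times\{z\}$. Apply Theorem 2.7 and (ii). □

## 4. Ky Fan minimax inequalities for semicontinuous set-valued mappings

For $F:X_0\times X_0\to2^V$, write $F(x,X_0)=\bigcup_{y\in X_0}F(x,y)$, and define $D$ and $W$ as in Section 1. Each theorem below uses the condition

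**(H)** the range of $F$ is relatively compact, and $F(x,X_0)\ne\emptyset$ for every $x\in X_0$.

**Theorem 4.1.** Let $F$ satisfy (H), and assume that:

(i) $F$ is $S$-closed on $X_0\times X_0$;

(ii) $F(x,\cdot)$ is $S$-quasiconcave for every $x\in X_0$;

(iii) $X_0=N_1\cup N_2$ for relatively open, possibly empty, sets such that $x\mapsto F(x,X_0)$ is $S$-l.s.c. on $N_1$, and $F(x,\cdot)$ has $S$-convex values for $x\in N_2$.

Then
$$\exists\,z_1\in\mathrm{Max}\,D,\quad\exists\,z_2\in\mathrm{Min}\,\overline W\quad\text{with}\quad z_1\in z_2+S. \tag{4}$$

*Proof.* By (H) and Lemma 2.4, $\overline W$ is nonempty and compact. It suffices to find $w\in\overline W$ and $z\in D$ with $w\le z$. Indeed, Lemma 2.3 then gives $z_2\le w$, and Lemma 2.4, applied to $x\mapsto F(x,x)$, gives $z_1\ge z$.

Suppose that no such pair exists. The set $O=V\setminus(\overline W+S)$ is then open and downward, misses $W$, and contains $D-S$. Choose a compact convex set $C$ containing the range of $F$. The set
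$$E=\{(x,y,z)\in X_0\times X_0\times(C\setminus O):z\in F(x,y)-S\} \tag{5}$$
is compact and *contains no point with $y=x$*.

First, we examine its sections. Put
$$t(x)=\max h(F(x,X_0)),\quad E_x=\{(y,z):(x,y,z)\in E\},\quad\Lambda_x=\{(y,z)\in E_x:z\ge t(x)e\}.$$
For $x\in N_2$, both $E_x$ and $\Lambda_x$ are acyclic by Theorem 3.2. For every $x\in X_0$, Lemma 2.6 shows that the points of $F(x,X_0)$ above $t(x)e$ lie in $C\setminus O$. Hence the projection of $\Lambda_x$ to $X_0$ is the nonempty compact convex set
$$L_x=\mathrm{Lev}_{F(x,\cdot)}(t(x)e).$$

Next, we join these sets into one mapping. The function $t$ is bounded. It is u.s.c., because $\{x:t(x)\ge\rho\}$ is the projection of the compact set $\{(x,y):\rho e\in F(x,y)-S\}$. By (iii), it is also l.s.c. on $N_1$.

Urysohn's lemma gives a continuous $\lambda:X_0\to[0,1]$ with $\lambda=1$ outside $N_1$ and $\lambda=0$ outside $N_2$. Then $(1-\lambda)t$ is continuous on $X_0$, so
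$$E'=\{(x,y,z)\in E:(1-\lambda(x))(z-t(x)e)\in S\}$$
is compact. Define
$$T(x)=\{(y,\lambda(x)z):(x,y,z)\in E'\}.$$
This mapping has a compact graph and takes its values in the compact space $X_0\times([0,1]C)$. All its values are acyclic:

- if $\lambda(x)=1$, then $x\in N_2$ and $T(x)=E_x$;
- if $0<\lambda(x)<1$, then $x\in N_2$ and $T(x)$ is homeomorphic to $\Lambda_x$;
- if $\lambda(x)=0$, then $T(x)=L_x\times\{0\}$.

Finally, Theorem 2.8 with $p(y,v)=y$ yields a point $(x,x,z)\in E'\subset E$. This is a contradiction. □

**Remark 4.2.** Let $F$ be continuous with nonempty compact values. Then (H) and (i) hold, and (iii) holds with $N_1=X_0$ and $N_2=\emptyset$. Moreover, $W$ is compact [21, Lemmas 2.3 and 2.4], so (4) coincides with (1). Hence Theorem 4.1 contains [21, Theorem 4.11]. The choice $N_1=\emptyset$ gives the next result, in which no lower semicontinuity appears.

**Corollary 4.3.** (i) Let $F$ be u.s.c. with nonempty compact convex values, and let each $F(x,\cdot)$ be $S$-quasiconcave. Then (4) holds.

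(ii) Let $S=\mathbb R^n_+$, and let $f:X_0\times X_0\to\mathbb R^n$ have bounded, jointly u.s.c. components that are quasiconcave in the second variable. Let $K:X_0\to2^{X_0}$ be u.s.c. with nonempty closed convex values. Then (4) holds with
$$D=\{f(x,x):x\in K(x)\},\qquad W=\bigcup_{x\in X_0}\mathrm{Max_w}f(x,K(x)).$$

*Proof.* Apply Theorem 4.1 with $N_1=\emptyset$ and $N_2=X_0$. In (ii), take $F(x,y)=\{f(x,y)\}$ for $y\in K(x)$, and $F(x,y)=\emptyset$ otherwise. □

**Corollary 4.4.** Under the assumptions of Theorem 4.1,
$$\mathrm{Max_w}D\subset\mathrm{Min}\overline W+\big(V\setminus(-\mathrm{int}S)\big),\qquad\mathrm{Min_w}\overline W\subset\mathrm{Max}D+\big(V\setminus\mathrm{int}S\big).$$

*Proof.* Take $z_2\le z_1$ from (4). If $z\in z_2-\mathrm{int}S$, then $z_1\in z+\mathrm{int}S$, so $z\notin\mathrm{Max_w}D$. If $z\in z_1+\mathrm{int}S$, then $z_2\in z-\mathrm{int}S$, so $z\notin\mathrm{Min_w}\overline W$. □

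For locally convex $X$, these inclusions extend Theorems 4.1 and 4.4 of [21]. The second one no longer requires proper $S$-quasiconcavity.

**Example 4.5.** The closure in (4) is needed, and (2) may have no solution. Let $X_0=[0,1]$, $V=\mathbb R$ and $S=\mathbb R_+$. Put $f(x,0)=x$, $f(0,1)=1$, and $f=0$ elsewhere. Then $f$ is u.s.c. and quasiconcave in $y$, so $F=\{f\}$ satisfies the assumptions of Theorem 4.1. Here $D=\{0\}$ and $W=(0,1]$.

**Example 4.6.** Condition (iii) cannot be omitted, even for u.s.c. mappings with nonempty finite values. Let $X_0=[-1,1]^2$, $V=\mathbb R^2$ and $S=\mathbb R^2_+$. To each of the four closed quadrants $Q_j$ of $X_0$ attach a point $p_j$ and a value $w_j$:

| $j$ | $Q_j$ | $p_j$ | $w_j$ |
|---|---|---|---|
| 1 | $x_1\ge0,\ x_2\le0$ | $(0,1)$ | $(2,0)$ |
| 2 | $x_1\le0,\ x_2\le0$ | $(0,1)$ | $(0,2)$ |
| 3 | $x_1\le0,\ x_2\ge0$ | $(1,-1)$ | $(1,2)$ |
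| 4 | $x_1\ge0,\ x_2\ge0$ | $(-1,-1)$ | $(2,1)$ |

Let $J(x)=\{j:x\in Q_j\}$, and let $w_J$ be the coordinatewise minimum of $\{w_j:j\in J\}$. Define
$$F(x,y)=\{(-1,-1)\}\cup\big\{w_J:\ \emptyset\ne J\subset J(x),\ \{1,2\}\not\subset J,\ y\in\mathrm{co}\{p_j:j\in J\}\big\}.$$
The graph is closed and the range is finite, so $F$ is u.s.c. The level set of $F(x,\cdot)$ at $z$ is $X_0$ if $z\le(-1,-1)$. Otherwise, since $p_1=p_2$, it equals $\mathrm{co}\{p_j:j\in J(x),\ w_j\ge z\}$. Thus (H), (i) and (ii) hold.

We have $\langle x,p_j\rangle\le0$ for $x\in Q_j$. So if $J\subset J(x)$ and $x\in\mathrm{co}\{p_j:j\in J\}$, then $x=0$. The origin is interior to the triangle with vertices $p_1,p_3,p_4$. Hence only $J=\{1,3,4\}$ and $J=\{2,3,4\}$ contribute to the diagonal, and
$$D=\{(-1,-1),(1,0),(0,1)\}.$$

The value $(-1,-1)$ is never weakly maximal. For $x\ne0$, the sets $J$ that occur are singletons or one of $\{2,3\}$, $\{3,4\}$, $\{1,4\}$. The corresponding values lie in $M=\{w_1,w_2,w_3,w_4,(1,1)\}$. For $x=0$, the only further values are $(1,0)$ and $(0,1)$, which are strictly dominated by $w_4$ and $w_3$, respectively. Hence $\overline W\subset M$.

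The sum of the coordinates is at least $2$ on $M$ and at most $1$ on $D$, so (4) fails. Nevertheless, each scalarization $(x,y)\mapsto\max h(F(x,y)-a)$ is u.s.c. and quasiconcave in $y$, and so satisfies the scalar Ky Fan inequality.

For $S$-concave mappings, weakly maximal values can be replaced by maximal ones.

**Theorem 4.7.** Let $F$ satisfy (H) and be $S$-closed, and let each $F(x,\cdot)$ be $S$-concave. Put $W_0=\bigcup_{x\in X_0}\mathrm{Max}F(x,X_0)$. Then there exist $z_1\in\mathrm{Max}D$ and $z_2\in\mathrm{Min}\overline{W_0}$ with $z_1\in z_2+S$.

*Proof.* Suppose not. As in the proof of Theorem 4.1, the open downward set $O=V\setminus(\overline{W_0}+S)$ contains $D-S$, and the set $E$ in (5) has no point with $y=x$.

The set $C_x=C\cap(F(x,X_0)-S)$ is nonempty, compact and convex, and $\mathrm{Max}C_x\subset\mathrm{Max}F(x,X_0)$. By Lemma 3.1, $C_x\setminus O$ is acyclic. The projection $E_x\to C_x\setminus O$ has nonempty compact convex fibers, so $E_x$ is acyclic. Theorem 2.8, with $T(x)=E_x$ and $p(y,z)=y$, gives a contradiction. □

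**Example 4.8.** In Theorem 4.7, $S$-concavity cannot be weakened to $S$-quasiconcavity. Let $X_0=[0,1]$ and $S=\mathbb R^2_+$. Let $f_1$ and $f_2$ be the indicator functions of $[0,\frac12]\times\{1\}$ and $[\frac12,1]\times\{0\}$. Then $F=\{(f_1,f_2)\}$ satisfies the assumptions of Theorem 4.1, but $D=\{(0,0)\}$ and $W_0=\{(1,0),(0,1)\}$.

We now turn to Fan's original hypothesis, lower semicontinuity in the first variable. The induction on dimension below is in the spirit of Michael's finite-dimensional selection theory [14], and the last step is Browder's partition of unity argument [1].

**Theorem 4.9.** Let $X_0$ be finite-dimensional. Let $F$ satisfy (H), and assume that:

(i) $F(\cdot,y)$ is $S$-l.s.c. on $X_0$ for every $y\in X_0$;

(ii) for every $x\in X_0$, $F(x,\cdot)$ is $S$-closed and $S$-quasiconcave, with $S$-convex values.

Then there exist $z_1\in\mathrm{Max}\overline D$ and $z_2\in\mathrm{Min}\overline W$ with $z_1\in z_2+S$.

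*Proof.* Suppose not. By Lemma 2.3, the nonempty compact set $\overline W$ misses the closed set $\overline D-S$. So does $\overline W-\varepsilon e$ for some $\varepsilon>0$. Hence the open downward set $O=V\setminus(\overline W-\varepsilon e+S)$ contains $D-S$.

Choose a compact convex set $C$ containing $F(x,y)-te$ for all $x,y\in X_0$ and $0\le t\le\varepsilon$. By Theorem 3.2(iii), applied to $F(x,\cdot)-te$, the compact sets
$$U(x,t)=(C\setminus O)\cap\big(F(x,X_0)-te-S\big),\qquad0\le t\le\varepsilon,$$
are acyclic. They increase as $t$ decreases. For $t'<t$, condition (i) gives
$$z+te\in F(x,y)-S\ \Longrightarrow\ z'+t'e\in F(x',y)-S\ \text{ for all }(x',z')\text{ near }(x,z). \tag{6}$$
Indeed, let $z+te\le w\in F(x,y)$ and $\delta=(t-t')/2$. Then $z'+t'e\le w-\delta e$ whenever $\|z'-z\|\le\delta$, and Definition 2.2(ii) applies. Since $U(x,t)$ is compact, (6) implies, for $0\le t'<t\le\varepsilon$,
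$$U(x,t)\subset U(x',t')\quad\text{for all }x'\text{ near }x. \tag{7}$$

First, we construct a system of covers. Let $d=\dim X_0$, fix $\varepsilon=t_0>t_1>\dots>t_{d+1}>0$, and put $Y_0=X_0$. For $k=0,\dots,d$, given a compact set $Y_k$ with $\dim Y_k\le d-k$, we choose a finite indexed cover $\mathcal P_k$ of $Y_k$ by closed subsets, and points $x_P\in Y_k$ for $P\in\mathcal P_k$, such that:

(a) $U(x_P,t_k)\subset U(x,t_{k+1})$ for all $x\in P$;

(b) every member of $\mathcal P_j$, $j<k$, that meets $P$ contains $x_P$;

(c) the compact set $Y_{k+1}$ of points lying in at least two members of $\mathcal P_k$ has dimension at most $d-k-1$.

To do so, note that each $a\in Y_k$ has arbitrarily small open neighborhoods in $Y_k$ whose relative boundaries have dimension at most $d-k-1$. Choose one so small that its closure misses all earlier members not containing $a$, and that $U(a,t_k)\subset U(x,t_{k+1})$ for $x$ in its closure. The latter is possible by (7).

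Take a finite subcover $R_1,\dots,R_m$, with centers $a_1,\dots,a_m$, and set
$$P_i=\overline{R_i}\setminus\bigcup_{j<i}R_j,\qquad x_{P_i}=a_i.$$
Then (a) and (b) hold. For $j<i$, the set $P_i\cap P_j$ lies in the relative boundary of $R_j$, so (c) follows from the sum theorem of dimension theory [6]. The construction ends with $Y_{d+1}=\emptyset$.

Second, consider the compact set
$$\Gamma=\bigcup_{k=0}^d\ \bigcup_{P\in\mathcal P_k}P\times U(x_P,t_k).$$
For $x\in X_0$, let $k$ be the largest index with $x\in Y_k$. Then $x$ lies in exactly one $P\in\mathcal P_k$ and in no member of a later family. If $x\in P'\in\mathcal P_j$ with $j<k$, then $x_P\in P'$ by (b), and (a) gives
$$U(x_{P'},t_j)\subset U(x_P,t_{j+1})\subset U(x_P,t_k).$$
Thus the section $\Gamma_x$ equals $U(x_P,t_k)$ and is acyclic. By (a), it lies in $U(x,t_{d+1})$.

Finally, by (6) with $t'=0$, each point of $\Gamma$ has a neighborhood on which $z'\in F(x',y)-S$ for one fixed $y$. Take a finite subcover, the corresponding points $y_i$, and a subordinate partition of unity $(\varphi_i)$. Put $p=\sum_i\varphi_iy_i:\Gamma\to X_0$. By $S$-quasiconcavity,
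$$z\in F(x,p(x,z))-S\quad\text{for all }(x,z)\in\Gamma.$$
Theorem 2.8 with $T(x)=\{x\}\times\Gamma_x$ gives $(x,z)\in\Gamma$ with $p(x,z)=x$. Then $z\in D-S\subset O$, although $\Gamma_x\cap O=\emptyset$. This is a contradiction. □

**Example 4.10.** Theorem 4.9 fails without $S$-convex values. In Example 4.6, replace each $Q_j$ by its open $\frac1{10}$-neighborhood in $X_0$ for the maximum norm. Now $F(\cdot,y)$ is l.s.c. The set $J(x)$ is still a singleton, a pair of adjacent quadrants, or all four. So the same mappings $F(x,\cdot)$ occur as before, and $W$ is unchanged.

If $J\subset J(x)$ and $x\in\mathrm{co}\{p_j:j\in J\}$, then $\langle x,p_j\rangle<\frac15$ for $j\in J$, and so $|x|^2<\frac15$. The sides of the triangle $p_1p_3p_4$ are at Euclidean distance at least $1/\sqrt5$ from the origin, so $x$ is interior to it. Hence $D$ is also unchanged, and the conclusion fails.

**Remark 4.11.** Theorems 4.1 and 4.7 allow both $X_0$ and $V$ to be infinite-dimensional. In Theorem 4.9 the space $V$ is arbitrary, but we use $\dim X_0<\infty$ to end the induction. We do not know whether this restriction can be removed.
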